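\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\tPhi}{\widetilde{\Phi}}

\begin{document}

\title{Priors for Predicting Extreme Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian ``1 in $T$'' level is computed from $N$ observations of a three-parameter Generalised Pareto Distribution, under a prior of the form $\sigma^{-1}d\mu\,d\sigma\,\pi(d\xi)$. We determine all $\pi$ for which its exceedance probability stays within constant factors of $1/T$, for every real shape $\xi$ and every $T>N+1$. The constants may depend on $N$ and $\pi$. There is no such prior for $N=3$. For every $N\ge4$ they are exactly the priors whose mass grows like that of $d\xi$ as $\xi\to-\infty$ and like that of $d\xi/\xi$ as $\xi\to+\infty$.

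Among suitably regular densities of this kind there is just one, up to a factor, that matches probability at every $\xi\ne0$ when $T\to\infty$ and then $N\to\infty$. It equals $1/\xi-1/(e^\xi-1)$ for $\xi<0$ and $1/(1+\xi)$ for $\xi>0$. At fixed $N\ge3$, no prior of the stated form matches exactly on an interval of shapes for all large $T$. If $\pi$ has finite mass on $\xi\le0$, in particular if $\pi$ is proper, it cannot do so for even one $T>N+1$.
\end{abstract}

\section{Introduction}

A level announced as the ``1 in $T$ event'' should be exceeded by the next observation with probability $1/T$. A predictor that has this property under repeated sampling, whatever the parameters, is said to \emph{match probability}. The largest of $N$ observations does so for $T=N+1$. This paper concerns $T>N+1$, where a model for the tail is needed, and takes that model to be the Generalised Pareto Distribution (GPD).

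Substituting estimates for the parameters can miss the target badly. For the related Generalised Extreme Value model fitted to 50 observations, \citet{jewson} find that the maximum likelihood 200-year level is exceeded more than twice as often as it should be. The Bayesian alternative is to use a quantile of the predictive distribution. When only location and scale are unknown, the prior $1/\sigma$ then matches exactly at every $T$ \citep{severini}. This depends on a group acting transitively on the parameters, and the argument is lost when the shape $\xi$ is also unknown.

\citet{mcrobie13} constructed a location- and scale-invariant predictor for the GPD which is designed to match in the two limits $\xi\to\pm\infty$ and is tuned numerically in between. He asked whether a matching predictor could correspond to a prior, and what that prior would look like. \citet{mcrobie14} later experimented with a uniform prior on a transformed shape parameter. The normalisation used below, and the idea of working from the two extreme limits, are taken from the first of these papers.

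Other work approaches the question from different directions. The theory of predictive matching priors \citep{datta,sweeting}, which \citet{jewson} draw on, treats regular models with $T$ fixed and $N\to\infty$. \citet{padoan} give large-sample guarantees for Bayesian prediction above a threshold. \citet{northrop} determine when the usual reference priors give proper posteriors. \citet{norets} and \citet{duanmu} obtain priors that induce the coverage of credible sets at a given level, on finite or compact parameter sets. These results do not describe a fixed prior at a fixed sample size as the extrapolation is pushed further and further.

Here that behaviour is analysed for all priors $\sigma^{-1}d\mu\,d\sigma\,\pi(d\xi)$. Asking only that the delivered return period have the right order of magnitude, at all shapes and all levels, already fixes both tails of $\pi$. They are unequal, and they are the same for every $N\ge4$. Within a regular class of densities, asking for the right constant in the limit $T\to\infty$, followed by $N\to\infty$, fixes the whole prior. Asking for exact matching at all large $T$ with $N$ fixed leaves no prior at all.

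\section{Predictive Distributions of the Normalised Data}

Let $G_\xi(x)=(1+\xi x)_+^{-1/\xi}$, $x\ge0$, be the tail function of the standard GPD, with $G_0(x)=e^{-x}$, and let $f_\xi$ be its density. The ordered data $X_1<\dots<X_N$, $N\ge3$, come from the tail function $G_\xi((x-\mu)/\sigma)$. Throughout,
\[
n=N-1,\qquad m=N-2,\qquad a=1/|\xi|,\qquad p=\frac{N+1}{NT}<\frac1N .
\]
The normalised data $t_j=(X_{j+1}-X_1)/(X_N-X_1)$ satisfy $t_n=1$, and $t=(t_1,\dots,t_m)$ lies in $\Delta=\{0<t_1<\dots<t_m<1\}$. For $s\ge0$ put
\begin{equation}\label{K}
K_\xi(t,s)=n!\int_0^\infty\rho^{n-1}\prod_{j=1}^nf_\xi(\rho t_j)\;G_\xi(\rho s)\,d\rho .
\end{equation}
Given $X_1$, the excesses over $X_1$ form a GPD sample of shape $\xi$ and scale $\sigma'=\sigma+\xi(X_1-\mu)$. Hence $K_\xi(t,0)$ is the density of $t$, and the prediction $x_T=X_1+s(t)(X_N-X_1)$ is exceeded with probability $\frac N{N+1}\int_\Delta K_\xi(t,s(t))\,dt$. The ratio of the delivered to the intended probability is
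\begin{equation}\label{Q}
Q(\xi,T)=T\,P_\xi(x_{next}>x_T)=\frac1p\int_\Delta K_\xi(t,s(t))\,dt .
\end{equation}

Now take the prior $\sigma^{-1}d\mu\,d\sigma\,\pi(d\xi)$, and write $K_\pi=\int K_\xi\,\pi(d\xi)$ and $h(t)=K_\pi(t,0)$. With $u=-\log G_\xi((X_1-\mu)/\sigma)$ we have $\sigma^{-1}d\mu\,d\sigma=du\,d\sigma'$ on $u,\sigma'>0$, and the likelihood is $e^{-Nu}\sigma'^{-N}\prod_jf_\xi((X_{j+1}-X_1)/\sigma')$. The predictive probability of exceeding the normalised level $s$ is therefore $\frac N{N+1}K_\pi(t,s)/h(t)$. The \emph{Bayes predictor} $s(t)$ is the unique solution of
\begin{equation}\label{bayes}
K_\pi(t,s(t))=p\,h(t).
\end{equation}
By Lemma~\ref{kernel} below, the posterior is proper exactly when $\int(1+|\xi|)^{-m}\pi(d\xi)<\infty$. A \emph{prior} will mean any non-zero Borel measure $\pi$ with this property. Equations (\ref{Q}) and (\ref{bayes}), with $p=1/T$, also describe $n$ excesses over a known threshold, so the results apply to that setting too.

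For $\xi\ne0$, with $\pm$ the sign of $\xi$, a rescaling of $\rho$ turns (\ref{K}) into
\begin{gather}
K_\xi(t,s)=n!\,a^n\int e^{-aL_\pm}\,dM_\pm,\label{laplace}\\
L_\pm=\pm\Big[\sum_{j=1}^n\log(1\pm\rho t_j)+\log(1\pm\rho s)\Big],\qquad
dM_\pm=\frac{\rho^{n-1}\,d\rho}{\prod_{j=1}^n(1\pm\rho t_j)} .\nonumber
\end{gather}
The range is $\rho>0$ for the upper sign and $0<\rho<1/\max(1,s)$ for the lower.

Each extreme limit has its own coordinates. With $\tau_j=1-t_j$, and sums and products over $1\le j\le m$, define
\begin{align*}
y_j^+&=\log(t_{j+1}/t_1),& J_+&=1/\textstyle\prod t_j,& S_+&=\textstyle\sum y_j^+,& Z&=S_++\log^+(s/t_1),\\
y_j^-&=-\log\tau_j,& J_-&=1/\textstyle\prod\tau_j,& Y&=\textstyle\sum y_j^-,& S_-&=Y+y_m^- .
\end{align*}
Then $J_\pm\,dt=dy^\pm$ on the cone $0<y_1<\dots<y_m$. Also $J_-=e^Y$, $Y\le S_-\le2Y$ and $m^{-1}\log J_+\le S_+\le m\log J_+$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constants. These may depend on $N$, on $\pi$ and on quantities said to be fixed, but not otherwise on $t,s,p,L$ or $\xi$. Lebesgue measure is written $|\cdot|$. The next three lemmas are proved in Appendix~1.

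\begin{lemma}\label{kernel}
Fix a sufficiently large $\xi_0$. The following hold uniformly in $t\in\Delta$ and $s,z,w\ge0$, and the factors $1+O(a)$ lie in $[\frac12,2]$.
\begin{enumerate}
\item[(i)] For $\xi\ge\xi_0$,
\begin{align*}
K_\xi(t,0)&=m!\,a^mJ_+e^{-aS_+}(1+O(a)),\\
K_\xi(t,t_1e^z)&=\tfrac nN\,m!\,a^mJ_+e^{-a(S_++z)}(1+O(a)).
\end{align*}
In particular $K_\xi(t,s)\asymp a^mJ_+e^{-aZ}$.
\item[(ii)] For $\xi\le-\xi_0$,
\begin{align*}
K_\xi(t,0)&=n!\,a^mJ_-e^{-aS_-}(1+O(a)),\\
K_\xi(t,1+\tau_me^{-w})&=n!\,a^mJ_-e^{-aS_-}\big[\tfrac12e^{-ay_m^-}(1-e^{-2aw})+O(a)\big].
\end{align*}
For $s\ge2$ the total mass of $M_-$ is $O(s^{-n})$, so $K_\xi(t,s)\lesssim a^ns^{-n}$.
\item[(iii)] For fixed $b\ge\xi_0$ and $0\le\pm\xi\le b$, we have $(1+s)^{-n}\lesssim K_\xi(t,s)\lesssim K_{\pm b}(t,s)$.
\end{enumerate}
\end{lemma}

The tails of the prior enter through
\[
\Phi_\pm(L)=\int_{\pm\xi\ge\xi_0}a^me^{-aL}\,\pi(d\xi),\qquad \tPhi_\pm(L)=\Phi_\pm(L)+e^{-L/\xi_0},
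\]
which decrease to zero. Integrating Lemma~\ref{kernel} against $\pi$ gives $h\gtrsim1$ and
\begin{gather}
J_+\Phi_+(S_+)+J_-\Phi_-(S_-)\lesssim h\lesssim J_+\tPhi_+(S_+)+J_-\tPhi_-(S_-),\label{marg}\\
K_\pi(t,s)\gtrsim J_+\Phi_+(Z)\quad(s\ge0),\qquad K_\pi(t,s)\lesssim J_+\tPhi_+(Z)\quad(s\ge2).\label{Kpi}
\end{gather}

\begin{lemma}\label{weak}
Let $h_+=J_+(1+S_+)^{-m}$ and $h_-=e^Y(1+Y)^{1-m}$. For $\lambda>0$,
\[
|\{h_-\ge\lambda\}|\lesssim1/\lambda,\qquad\int_{h_-\ge\lambda J_+}J_+\,dt\lesssim1/\lambda .
\]
For $\lambda\ge1$ we have $|\{t_1\ge\frac12,\ h_-\ge\lambda\}|\gtrsim1/\lambda$. As $\lambda\to\infty$, $|\{h_+\ge\lambda\}|=o(1/\lambda)$.
\end{lemma}

\begin{lemma}\label{taub}
Let $m\ge2$. The condition
\begin{equation}\label{tails}
\pi[R,AR]\asymp1\ \text{ for some }A>1,\qquad\pi[-R,0]\asymp R\qquad(R\to\infty)
\end{equation}
holds if and only if $\Phi_+(L)\asymp(1+L)^{-m}$ and $\Phi_-(L)\asymp(1+L)^{1-m}$. It implies $-\Phi_-'(L)\asymp(1+L)^{-m}$.
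\end{lemma}

\section{The Problem Statement and the Results}

The problem is to choose $\pi$ so that $Q(\xi,T)$ is close to 1. Three meanings of ``close'' are considered in turn.

\begin{theorem}\label{main}
Let $N\ge3$ and let $\pi$ be a prior. The following are equivalent.
\begin{enumerate}
\item[(a)] There are constants $0<c\le C<\infty$ such that $c\le Q(\xi,T)\le C$ for all real $\xi$ and all $T>N+1$.
\item[(b)] Such bounds hold on some quadrant $\xi\ge\xi_1$, $T\ge T_1$.
\item[(c)] $N\ge4$ and $\pi$ satisfies (\ref{tails}).
\end{enumerate}
\end{theorem}

The simplest example is $\pi(d\xi)=d\xi/(1+\max(\xi,0))$. The flat prior fails (\ref{tails}), as does every $\pi$ of finite mass, including that of Jeffreys. So does $d\xi/(1+|\xi|)$, although $|\xi|$ acts as a scale parameter in both limits of Lemma~\ref{kernel}. By (b), the flatness of the prior on the bounded tails is forced by its performance on the heavy tails alone.

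Call a density $\pi(\xi)$ \emph{regular} if it is bounded, is continuous and positive for $\xi\ne0$, is $\asymp1/\xi$ as $\xi\to+\infty$, and tends to a positive limit as $\xi\to-\infty$. We normalise that limit to be 1. One such density is
\begin{equation}\label{star}
\pi_*(\xi)=\frac1\xi-\frac1{e^\xi-1}\quad(\xi<0),\qquad\qquad\pi_*(\xi)=\frac1{1+\xi}\quad(\xi>0).
\end{equation}

\begin{theorem}\label{canon}
Let $\pi$ have a regular density. For every $N\ge4$ and every real $\xi$, the limit $Q_N(\xi)=\lim_{T\to\infty}Q(\xi,T)$ exists. For every $\xi\ne0$,
\[
\lim_{N\to\infty}Q_N(\xi)=\frac{\pi_*(\xi)}{\pi(\xi)} .
\]
Thus $\pi_*$ is the only regular density for which this limit is 1 at every $\xi\neq0$.
\end{theorem}

Say that $\pi$ \emph{matches exactly at level $T$} if $Q(\xi,T)=1$ for all $\xi$ in some open interval, however short.

\begin{theorem}\label{exact}
Let $N\ge3$.
\begin{enumerate}
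\item[(a)] No prior matches exactly at all sufficiently large $T$.
\item[(b)] No prior with $\pi(-\infty,0]<\infty$ matches exactly at any $T>N+1$.
\end{enumerate}
\end{theorem}

In (b) the prior may be chosen to suit $N$ and $T$. The statement is false at $T=N+1$, where a point mass at $\xi=-1$ predicts the sample maximum.

\section{The Heavy-Tailed Side}\label{heavy}

This section and the next prove (c)$\Rightarrow$(a) in Theorem~\ref{main}. For any prior, define
\[
W(L)=\int_{Z(t,s(t))\le L}J_+\,dt .
\]
By Lemma~\ref{kernel}(i),
\begin{equation}\label{QW}
p\,Q(\xi,T)\asymp a^{m+1}\int_0^\infty e^{-aL}W(L)\,dL\qquad(\xi\ge\xi_0).
\end{equation}
Now assume (c). Then $h\asymp h_++h_-$, by (\ref{marg}) and Lemma~\ref{taub}. Let $L\ge1$.

\emph{Upper bound.} Where $Z\le L$, equations (\ref{bayes}) and (\ref{Kpi}) give $J_+L^{-m}\lesssim p(h_++h_-)$. So either $(1+S_+)^m\lesssim pL^m$ or $h_-\gtrsim J_+/(pL^m)$. The first set has $J_+dt$-measure $O(pL^m)$, because $J_+dt=dy^+$. So has the second, by Lemma~\ref{weak}. Hence $W(L)\lesssim pL^m$, and $Q\lesssim1$ for $\xi\ge\xi_0$.

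\emph{Lower bound.} Let
\[
B=\begin{cases}\{S_+\le p^{1/m}L\}&\text{if }pL^m\ge1,\\
\{t_1\ge\frac12,\ h_-\ge1/(pL^m)\}&\text{if }pL^m<1.\end{cases}
\]
In both cases $\int_BJ_+\,dt\gtrsim pL^m$, and on $B$ we have $ph\gtrsim J_+L^{-m}$ and $S_+\lesssim L$. By (\ref{Kpi}), $K_\pi(t,e^{AL})\lesssim J_+(AL)^{-m}$ uniformly in $A\ge1$. For a large constant $A$ it follows that $s(t)\le e^{AL}$ on $B$, and so $Z\lesssim L$ there. Taking $L=\xi$ gives $Q\gtrsim1$ for $\xi\ge\xi_0$.

The choice $L=1$ gives a set of volume $\gtrsim p$ on which $s(t)\le e^A$. By Lemma~\ref{kernel}(iii), $Q\gtrsim1$ on every bounded range of shapes as well.

\section{The Bounded-Tail Side}\label{bounded}

We continue to assume (c). Put $x=x(t)=ph(t)$, so that Lemma~\ref{weak} gives
\begin{equation}\label{xweak}
|\{x\ge\lambda\}|\lesssim p/\lambda\qquad(\lambda>0).
\end{equation}
Let $V(L)=M_-\{L_-\le L\}$, evaluated at $(t,s(t))$. For $\xi<0$, (\ref{laplace}) gives
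\begin{equation}\label{QV}
K_\xi(t,s(t))=n!\,a^{n+1}\int_0^\infty e^{-aL}V(L)\,dL .
\end{equation}
The shapes $\xi\le-\xi_0$ contribute $-n!\int\Phi_-'(L_-)\,dM_-$ to $K_\pi$. By Lemmas~\ref{kernel}(iii) and \ref{taub}, the contribution of all negative shapes is therefore
\begin{equation}\label{neg}
\asymp\int(1+L_-)^{-m}\,dM_- .
\end{equation}

\emph{Upper bound.} There is a constant $\epsilon>0$ such that
\begin{equation}\label{V}
V(L)\lesssim(1+L)^mx,\qquad V(L)\le e^L,\qquad V(\infty)\lesssim x^2\ \text{ if }x\le\epsilon .
\end{equation}
The first bound follows from (\ref{bayes}) and (\ref{neg}). The second holds because the density of $M_-$ is at most $e^{L_-}$. For the third, (\ref{Kpi}) gives $x\gtrsim J_+(1+Z)^{-m}\gtrsim(1+\log^+s)^{-m}$. For small $x$ this forces $s\ge2$, and then $V(\infty)\lesssim s^{-n}\lesssim x^2$.

Combining (\ref{xweak}) and (\ref{V}), for $L\ge1$,
\[
\int_\Delta V(L)\,dt\lesssim\int_{x\le\epsilon}x^2\,dt+L^m\int_{x>\epsilon}\min(x,e^L)\,dt\lesssim pL^{m+1}=pL^n .
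\]
By (\ref{QV}), $Q\lesssim1$ for $\xi\le-\xi_0$. Lemma~\ref{kernel}(iii) extends the upper bound to $|\xi|\le\xi_0$.

\emph{Lower bound.} Let $L$ exceed a large constant, and put
\[
B'=\{t_1\ge\tfrac12,\ e^{2L}\le ph_-\le e^{3L}\}.
\]
On $B'$ we have $h\asymp h_-$ and $Y\ge2L$, and $Y$ ranges over an interval of length at least $L$. Since $h_-dt=(1+Y)^{1-m}dy^-$, it follows that $\int_{B'}x\,dt\gtrsim pL$. We claim that, for a constant $A$,
\begin{equation}\label{claim}
V(AL)\gtrsim L^mx\qquad\text{on }B'.
\end{equation}
Use the variable $v=1/\rho-1$, in which
\[
dM_-=\frac{dv}{v(1+v)\prod_{j\le m}(v+\tau_j)},\qquad v>\max(0,s-1).
\]
Let $u=\max(s-1,e^{-5L})$. For $v\ge2u$, each of $1-\rho t_j$ and $1-\rho s$ is at least $v/(2+2v)$, so $L_-\le AL$.

If $s-1\le e^{-5L}$, integration over $2e^{-5L}\le v\le e^{-4L}$ gives
\[
V(AL)\gtrsim L\prod_j(e^{-4L}+\tau_j)^{-1}\gtrsim L\min(e^{4L},e^Y).
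\]
This implies (\ref{claim}), because $x\lesssim e^{3L}$ and $x\lesssim e^YL^{1-m}$.

If $s-1>e^{-5L}$, the mass of $u<v<2u$ is at most a constant times that of $2u<v<4u$, so $V(\infty)\lesssim V(AL)$. The shapes $\xi\ge0$ contribute $O(1)$ to $K_\pi$ when $t_1\ge\frac12$. Hence (\ref{bayes}) and (\ref{neg}) give
\[
x\lesssim1+V(L)+L^{-m}V(\infty)\lesssim e^L+L^{-m}V(AL).
\]
Since $x\gtrsim e^{2L}$, (\ref{claim}) follows again.

Thus $\int V(AL)\,dt\gtrsim pL^n$, and (\ref{QV}) with $\xi=-L$ gives $Q\gtrsim1$. Bounded ranges of $\xi$ were covered in Section~\ref{heavy}, so (a) is proved.

\section{Necessity of the Two Tails}

The implication (a)$\Rightarrow$(b) is trivial. Assume (b), take $\xi_0\ge\xi_1$, and let $p\le p_1$ correspond to $T\ge T_1$. By (\ref{QW}) with $a=1/L$, we have $W(L)\lesssim pL^m$ for $L\ge\xi_0$. The part of (\ref{QW}) from $L>A/a$ is then an arbitrarily small multiple of $p$ when $A$ is large. The lower bound on $Q$ therefore gives $W(A/a)\gtrsim pa^{-m}$. So for some $L_1$,
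\begin{equation}\label{W}
W(L)\asymp pL^m\qquad(L\ge L_1,\ p\le p_1).
\end{equation}
The four bounds needed in Lemma~\ref{taub} follow from four choices of $p$.

\emph{Lower bound for $\Phi_+$.} On a fixed closed ball inside $\Delta$ we have $K_\pi(t,e^L)\lesssim\tPhi_+(L)$ and $h\gtrsim1$. For large $L$ take $p=A\tPhi_+(L)$, with $A$ a large constant. Then $s(t)\le e^L$ on the ball, so $W(2L)\gtrsim1$. By (\ref{W}), $\tPhi_+(L)\gtrsim L^{-m}$, and hence $\Phi_+(L)\gtrsim L^{-m}$.

\emph{Upper bound for $\Phi_-$.} For large $y$, the set $\{t_1\ge\frac12,\ y\le Y\le y+1\}$ has volume $\gtrsim y^{m-1}e^{-y}$. On it $K_\pi(t,2)\lesssim1$ and $h\gtrsim e^y\Phi_-(2y+2)$. Take $p=Ae^{-y}/\Phi_-(2y+2)$. If $p\le p_1$, then $s(t)\le2$ and $Z\lesssim1$ on this set, so (\ref{W}) gives $y^{m-1}e^{-y}\lesssim p$. That is, $\Phi_-(2y+2)\lesssim y^{1-m}$. If $p>p_1$, or $\Phi_-=0$, the same bound is immediate. In particular $e^Y\tPhi_-(Y)\lesssim h_-$.

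\emph{Upper bound for $\Phi_+$.} Let $L\ge L_1$. Where $Z\le L$, equations (\ref{bayes}), (\ref{marg}) and (\ref{Kpi}) give $J_+\Phi_+(L)\lesssim pJ_++pe^Y\tPhi_-(Y)$. Take $p$ so small, depending on $L$, that the first term can be absorbed on the left. Then
\begin{equation}\label{absorb}
J_+\Phi_+(L)\lesssim pe^Y\tPhi_-(Y)\lesssim ph_-\qquad\text{on }\{Z\le L\},
\end{equation}
with constants independent of $L$. Lemma~\ref{weak} gives $W(L)\lesssim p/\Phi_+(L)$, and so $\Phi_+(L)\lesssim L^{-m}$.

\emph{Lower bound for $\Phi_-$.} Take $L=L_1$ and $p=e^{-2y}$ with $y$ large. Since $J_+$ is bounded on $\{Z\le L_1\}$, this set has volume $\gtrsim p$. On it (\ref{absorb}) implies first that $Y\ge y$, and then that $e^Y\gtrsim e^{2y}/\tPhi_-(y)$. Under normalised Lebesgue measure $Y$ is Gamma$(m)$, and $\log(1/\tPhi_-(y))\le y$. The volume is therefore $\lesssim p\,\tPhi_-(y)\,y^{m-1}$, which gives $\tPhi_-(y)\gtrsim y^{1-m}$. Since $\tPhi_-\to0$, we must have $m\ge2$, and then $\Phi_-(y)\gtrsim y^{1-m}$.

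Lemma~\ref{taub} now gives (c), and Theorem~\ref{main} is proved. \qed

\medskip
A prior $\pi$ of finite mass can fail in both directions. The first of the four steps used only the upper bound on $Q$, whereas $L^m\Phi_+(L)\to0$ for finite $\pi$. So $Q$ is unbounded. If also $\pi[1,\infty)>0$, then $K_\pi\gtrsim(1+s)^{-1}$ by (\ref{K}), and $K_0(t,s(t))\asymp(1+s)^{-n}\lesssim\min(1,x^2)$. Hence $Q(0,T)\lesssim\int h\min(1/x,x)\,dt\to0$ as $T\to\infty$. The failure is thus already visible for exponential data.

\section{The Limit $T\to\infty$}

Let $\pi$ have a regular density, and fix $N\ge4$ and $\xi$. There is a $\delta>0$ such that
\begin{equation}\label{ui}
K_\xi(t,s(t))\lesssim\min(x^2,x^{1-\delta}).
\end{equation}
By Lemma~\ref{kernel}(iii) it is enough to check this for $|\xi|\ge\xi_0$. For negative $\xi$, use (\ref{QV}), (\ref{V}) and $\min(u,v)\le u^{1-\delta}v^\delta$ with $\delta<a$. For positive $\xi$, use $K_\xi\asymp J_+e^{-aZ}$, $J_+(1+Z)^{-m}\lesssim x$ and $1\le J_+\le e^{mZ}$, with $\delta<a/m$. By (\ref{xweak}) and (\ref{ui}), the regions $x<\epsilon$ and $x>1/\epsilon$ contribute $O(\epsilon^\delta)$ to $Q$.

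It remains to locate the samples for which $h$ is of order $1/p$. The term $h_+$ is negligible by Lemma~\ref{weak}. Under normalised Lebesgue measure the direction $y^-/Y$ is independent of $Y$, so at an arbitrarily small cost we may restrict to directions with $y_1^-/Y$ bounded below. Along these, $t\to\bone=(1,\dots,1)$ as $Y\to\infty$. Regularity gives $\Phi_-(L)\sim(m-2)!\,L^{1-m}$, so Lemma~\ref{kernel} gives
\[
h\sim n!\,(m-2)!\,(1+r)^{1-m}h_-,\qquad r=y_m^-/Y .
\]
Also $|\{h_->\lambda\}|\sim1/(m!\,(m-1)!\,\lambda)$. It follows that, as $\lambda\to\infty$, the set $\{h>\lambda\}$ concentrates at $\bone$ and
\[
\lambda\,|\{h>\lambda\}|\to c_N=\frac n{m-1}\,\E(1+r)^{1-m}.
\]

For $s>1$, dominated convergence shows that $K_\xi$ and $K_\pi$ extend continuously to $t=\bone$. Write $k_\xi(s)$ and $k(s)$ for their values there. The function $k$ decreases strictly to 0, and $k(1+)=\infty$ because (\ref{laplace}) diverges at $t=\bone$, $s=1$ for large negative $\xi$. So $s(t)-k^{-1}(x)\to0$ as $t\to\bone$, uniformly for $\epsilon\le x\le1/\epsilon$. Under $p^{-1}dt$ the variable $x$ has limiting measure $c_Nx^{-2}dx$. Therefore
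\begin{equation}\label{QN}
Q_N(\xi)=c_N\int_1^\infty k_\xi(s)\;d\Big(\frac1{k(s)}\Big)=c_N\int_1^\infty\frac{-dk_\xi(s)}{k(s)},
\end{equation}
the second form following by Fubini's theorem.

To estimate $c_N$, note that $\E(1+r)^{-m}=\E e^{-rY}=\E\tau_m=1/n$. The variables $1+r$ and $(1+r)^{-m}$ are negatively correlated, so $1\le(m-1)c_N\le1+\E r$. Here $\E r=m^{-1}\sum_{j\le m}1/j\to0$, and so $nc_N\to1$. Appendix~2 shows that the last integral in (\ref{QN}) is asymptotic to $n\pi_*(\xi)/\pi(\xi)$ for $\xi\ne0$. This proves Theorem~\ref{canon}. \qed

\medskip
The density (\ref{star}) has a simple origin. Given $n$ tied excesses and an exceedance of the level $s$, the posterior concentrates at one shape $\zeta$, which moves from $-\infty$ to $+\infty$ as $s$ grows. The maximised log-likelihood per observation falls at the rate $\pi_*(\zeta)$.

At very large $T$, then, the exceedances come from a set of samples whose probability is small. This is not peculiar to Bayes predictors. Suppose any $s(t)\ge0$ has $Q(0,T)\gtrsim1$ and $Q(1,T)\lesssim1$. Since $K_0\asymp(1+s)^{-n}$ and $K_1\gtrsim(1+s)^{-1}$, at least half of $Q(0,T)$ comes from a set $\{s(t)\le A\}$ of volume $\asymp1/T$, with $A$ constant.

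\section{Exact Matching}

Exact matching is first transferred from a short interval of shapes to the two extreme limits.

\begin{lemma}\label{ident}
Let $s(t)\ge0$ be finite and measurable. If $Q(\xi,T)=1$ on an open interval, then $Q(\xi,T)=1$ for all $\xi\ne0$.
\end{lemma}

\begin{proof}
Let $\bar s=\max(1,s)$ and $u=(t_1,\dots,t_n,s)/\bar s$. For real $L$, let $\varrho(L)>-1$ solve $\sum_{i=1}^{N}\log(1+\varrho u_i)=L$, and put
\[
U(L)=n!\int_\Delta\bar s^{\,-n}\int_0^{\varrho(L)}\frac{\rho^{n-1}\,d\rho}{\prod_{j=1}^n(1+\rho u_j)}\;dt .
\]
The vector $u$ lies in the compact set $\{u\in[0,1]^N:\max u_i=1\}$. By the implicit function theorem, $\varrho$ extends holomorphically to a disc about any real $L$, with values in a compact subset of $\mathrm{Re}\,\varrho>-1$. The disc and the subset can be chosen independently of $u$. So $U$ is real-analytic on the whole line. By (\ref{laplace}),
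\[
p\,Q(\pm1/a,T)=a^{n+1}\int_0^\infty e^{-aL}(\pm1)^nU(\pm L)\,dL .
\]
If $Q=1$ on an interval, uniqueness of Laplace transforms gives $U(L)=pL^n/n!$ on a half-line. The same then holds on the whole line.
\end{proof}

\subsection{All large levels: the limit $\xi\to-\infty$}

Suppose that $\pi$ contradicts Theorem~\ref{exact}(a). By Lemma~\ref{ident} and Theorem~\ref{main}, $m\ge2$ and (\ref{tails}) holds. Along some sequence $R\to\infty$, the functions $R^{m-1}\Phi_-(RL)$ converge to a completely monotone function $\Psi$, with $\Psi(L)\asymp L^{1-m}$ and $-\Psi'(L)\asymp L^{-m}$ on $(0,\infty)$.

Put $y^-=R\eta$ with $\eta$ fixed in the open cone, and write $\ell=\eta_m$ and $S=\sum\eta_j+\ell$. The shapes $\xi>-\xi_0$ then make an exponentially small relative contribution to $h$. By Lemma~\ref{kernel}(ii),
\[
\frac{K_\pi(t,1+\tau_me^{-Rw})}{h(t)}\to\frac{\Psi(S+\ell)-\Psi(S+\ell+2w)}{2\Psi(S)} .
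\]
Since $\ell\le S/2$, for all small $p$ and every $\eta$ the right side equals $p$ at a unique $w=w_p(\eta)\lesssim pS$. So $s(t)=1+\tau_me^{-R(w_p+o(1))}$. Matching at $\xi=-R/\lambda$ and dominated convergence give, for every $\lambda>0$,
\[
p=n!\int\lambda^me^{-\lambda(S+\ell)}\,\tfrac12(1-e^{-2\lambda w_p})\,d\eta .
\]
Divide by $p$ and let $p\to0$. Since $w_p/p\to\Psi(S)/|\Psi'(S+\ell)|$,
\[
1=n!\int\lambda^{m+1}e^{-\lambda(S+\ell)}\frac{\Psi(S)}{|\Psi'(S+\ell)|}\,d\eta .
\]

With $\eta_0=0$, the $m$ variables $(n+1-j)(\eta_j-\eta_{j-1})$ have sum $S$ and Jacobian $n!$. Under $n!\,d\eta$, therefore, $S$ has density $S^{m-1}/(m-1)!$, and $\theta=\ell/S$ is independently distributed as $\sum_{i=2}^nD_i/i$, with $D$ uniform on the unit simplex. Substituting $L=S(1+\theta)$ and inverting the Laplace transform gives
\[
\E\Big[(1+\theta)^{-m}\,\Psi\Big(\frac L{1+\theta}\Big)\Big]=\frac{L\,|\Psi'(L)|}m .
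\]
In terms of $\omega(L)=L^{m-1}\Psi(L)\asymp1$, this reads
\[
\E\Big[\frac1{1+\theta}\;\omega\Big(\frac L{1+\theta}\Big)\Big]=\frac{(m-1)\,\omega(L)-L\omega'(L)}m .
\]
Integrate against $dL/L$ over $[1,A]$, divide by $\int_1^A\omega\,dL/L$, and let $A\to\infty$. The result is $\E[1/(1+\theta)]=(m-1)/m$, or
\begin{equation}\label{false}
m\,\E\frac\theta{1+\theta}=1 .
\end{equation}

This is false for every $m\ge2$. We have $1/n\le\theta\le1/2$ and $m\E\theta=\sum_{i=2}^n1/i$. For $m=2,3,4$ the means are $5/12$, $13/36$ and $77/240$. Each is less than $1/(m-1)$, so by Jensen's inequality the left side of (\ref{false}) is less than 1. For $m\ge5$ we have $m\E\theta\ge1.45$, and concavity gives $\theta/(1+\theta)\ge(1+2n\theta)/(3n+3)$ on $[1/n,1/2]$. The left side is then at least $(3.9n-1)/(3n+3)>1$. This proves Theorem~\ref{exact}(a). \qed

\subsection{A single level: the limit $\xi\to+\infty$}

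Suppose that $\pi(-\infty,0]<\infty$ and that $\pi$ matches exactly at a fixed $T>N+1$. By Lemma~\ref{ident}, $Q=1$ for $\xi\ne0$. By Lemma~\ref{kernel}(iii) and dominated convergence, $Q=1$ at $\xi=0$ too. We show that, on average over the shapes $\xi\le R$, the predictor is nevertheless exceeded too rarely.

\emph{The support is unbounded above.} Suppose it lies in $\xi\le b$, with $b\ge\xi_0$. For $|\xi|\le b$ split (\ref{K}) at a small $\rho=\epsilon$, and for $\xi<-b$ use Lemma~\ref{kernel}(ii). Since $h\gtrsim1$, this gives $K_\pi(t,s)/h(t)\lesssim\epsilon^n+G_b(\epsilon s)+s^{-n}$ for $s\ge2$. So $s(t)\le s_0$ for a constant $s_0\ge1$. For $\xi>0$ we then have
\[
pQ\ge s_0^{-a}\int_\Delta K_\xi(t,1)\,dt=s_0^{-a}/N,
\]
which exceeds $p$ for large $\xi$. This is a contradiction. Writing $\Phi=\Phi_+$, it follows that $\Phi>0$ and $\Phi'(L)/\Phi(L)\to0$.

\emph{The form of the tail.} Put $y^+=R\eta$ with $\eta$ fixed in the open cone, write $S=\sum\eta_j$, and let $R\to\infty$. The shapes $\xi<\xi_0$ contribute $O(1+J_+e^{-RS/\xi_0})=o(J_+\Phi(RS))$ to $K_\pi$. By Lemma~\ref{kernel}(i) and (\ref{bayes}), $s(t)>t_1$ eventually, and
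\begin{equation}\label{ratio}
h\sim m!\,J_+\Phi(RS),\qquad\Phi(Z)/\Phi(RS)\to\gamma^m,
\end{equation}
where $\gam�ma^m=pN/n<1$. Matching at $\xi=R/\lambda$ gives $m!\int\lambda^me^{-\lambda Z/R}d\eta\to\gamma^m$ for all $\lambda>0$. By the continuity theorem for Laplace transforms,
\begin{equation}\label{vol}
|\{\eta:Z\le R\}|\to|\{\eta:S\le\gamma\}| .
\end{equation}

Let $0<\gamma_1<\gamma<\gamma_2<1$. Then
\[
\limsup_{R\to\infty}\frac{\Phi(\gamma_2R)}{\Phi(R)}\le\gamma^{-m}\le\liminf_{R\to\infty}\frac{\Phi(\gamma_1R)}{\Phi(R)} .
\]
If the first inequality failed, then along a subsequence (\ref{ratio}) would give $Z<R$ eventually for each $\eta$ with $S\le\gamma_2$. If the second failed, it would give $Z>R$ eventually for each $\eta$ with $S\ge\gamma_1$. Both contradict (\ref{vol}), since $\{Z\le R\}\subset\{S\le1\}$. By iteration, $\Lambda(L)=L^m\Phi(L)$ satisfies
\begin{equation}\label{potter}
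\Lambda(L')/\Lambda(L)\lesssim\max(L'/L,\,L/L')^{1/2}\qquad(L,L'\ge1).
\end{equation}
The dyadic argument of Lemma~\ref{taub} now shows that $\pi[L,2L]\lesssim\Lambda(L)\lesssim\pi[L/A,AL]$ for some $A$ and all large $L$. Enlarging $A$, each of $[R/A,R/2]$ and $[2R,AR]$ has mass $\gtrsim\Lambda(R)$. Moreover, for fixed $\eta$, the quantity $z=Z-RS$ is $\asymp R$. This follows from (\ref{ratio}), (\ref{potter}) and the convexity bound $|\Phi'(L)|\le2\Phi(L/2)/L$.

\emph{The contradiction.} With $s=s(t)$, define
\[
D_R(t)=\int_{\xi\le R}\big[K_\xi(t,s)-pK_\xi(t,0)\big]\,\pi(d\xi).
\]
Since $\pi(-\infty,R]$ is finite, matching gives $\int D_R\,dt=0$. On the other hand (\ref{bayes}) gives
\[
D_R=\frac1h\int_{\xi\le R}\int_{\xi'>R}\big[K_\xi(t,s)K_{\xi'}(t,0)-K_\xi(t,0)K_{\xi'}(t,s)\big]\,\pi(d\xi')\,\pi(d\xi).
\]
For fixed $\eta$ we may discard $\xi<\xi_0$ and insert the leading terms of Lemma~\ref{kernel}(i), at a cost of $o(h)$. The bracket becomes a positive multiple of $e^{-z/\xi}-e^{-z/\xi'}$. This difference is negative throughout, and is bounded away from zero on $[R/A,R/2]\times[2R,AR]$. Hence
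\begin{equation}\label{sign}
\limsup_{R\to\infty}\frac{D_R}{J_+\Phi(R)}<0\qquad\text{for every }\eta .
\end{equation}

For $S\le1$, (\ref{potter}) and the bound on $\pi[L,2L]$ give
\[
|D_R|\le\int_{\xi>R}K_\xi(t,0)\,d\pi\lesssim J_+\Phi(R).
\]
For $S>1$ use $|D_R|\le\int_{\xi\le R}K_\xi(t,0)\,d\pi$. The same estimates bound the part from $[\xi_0,R]$ by a constant times $J_+\Phi(R)e^{-S/2}$.

For the part from $\xi<\xi_0$, represent the excesses as $(e^{\xi E_j}-1)/\xi$ with $E_j$ exponential. The ratio of a larger excess to a smaller one increases with $\xi$. The integral of this part over $\{t:S_+>R\}$ is therefore at most $\pi(-\infty,\xi_0]\,P_{\xi_0}(S_+>R)$. This is exponentially small in $R$, and so is $o(\Lambda(R))$.

Since $J_+\Phi(R)\,dt=\Lambda(R)\,d\eta$, Fatou's lemma and (\ref{sign}) give
\[
\limsup_{R\to\infty}\frac1{\Lambda(R)}\int D_R\,dt<0 .
\]
This contradiction proves Theorem~\ref{exact}(b). \qed

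\section{Application to Other Distributions}

Let $F$ be any continuous distribution in the extreme value domain of attraction with index $\xi$. Apply the Bayes predictor to the largest $N$ of $M$ observations from $F$. The intended return period is now $T_M=T(M+1)/(N+1)$. For fixed $N$ and $T$,
\[
T_M\,P_F(x_{next}>x_T)\to Q(\xi,T)\qquad(M\to\infty).
\]

To see this, consider the largest $N+1$ of all $M+1$ observations. By exchangeability, $(M+1)P_F(x_{next}>x_T)$ is the expected number of these that exceed the prediction made from the other $N$. This number is a bounded function of the normalised configuration, and it is continuous almost everywhere because $s(t)$ is continuous. The configuration converges in law to that of a GPD sample of size $N+1$, by the joint limit law for upper order statistics \citep[Theorem 2.1.1]{dehaan}.

Under (\ref{tails}), with $N\ge4$, the limiting ratio therefore lies between the same two constants for every such $F$ and every $T>N+1$.

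\section{Summary}

Within the class $\sigma^{-1}d\mu\,d\sigma\,\pi(d\xi)$, no prior matches probability exactly at all levels beyond the data. Matching within constant factors, at every shape and every such level, is possible precisely when $N\ge4$ and $\pi$ is flat on the bounded side and reciprocal on the heavy side, in the sense of (\ref{tails}). Among regular densities, only (\ref{star}) has the correct constant at all $\xi\ne0$ when $T\to\infty$ and then $N\to\infty$.

Three matters are left open. The constants in Theorem~\ref{main} have not been evaluated, or shown to be uniform in $N$. Theorem~\ref{canon} concerns only the stated order of limits. Finally, Theorem~\ref{exact} does not exclude exact matching at a single level by a prior with infinite mass on the negative shapes.

\section*{Appendix 1: Estimates for the kernel}

\emph{Proof of Lemma~\ref{kernel}.} (i) Substituting $\rho=u/t_1$ in (\ref{laplace}) gives
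\[
K_\xi(t,t_1e^z)=n!\,a^nJ_+e^{-a(S_++z)}\int_0^\infty(1+u)^{-1-a}u^{-na}\chi(u)\,du,
\]
where
\[
\chi(u)=\Big(\frac{ue^z}{1+ue^z}\Big)^a\prod_{j=1}^m\Big(\frac{ue^{y_j^+}}{1+ue^{y_j^+}}\Big)^{1+a}.
\]
This lies between $(u/(1+u))^{2n}$ and 1. For $a\le1/(2n)$ the integral is therefore $1/(Na)+O(1)$. When $s=0$ the factors containing $z$ are absent and $u^{-na}$ becomes $u^{-ma}$, so the integral is $1/(na)+O(1)$. Monotonicity in $s$ covers $0<s<t_1$.

(ii) Substituting $\rho=1/(1+\tau_mu)$ gives
\[
K_\xi(t,s)=n!\,a^nJ_-e^{-aS_-}\int_0^\infty u^{a-1}\chi(u)\Big(\frac{1-s+\tau_mu}{1+\tau_mu}\Big)_+^a\,du,
\]
where now $\chi(u)=(1+\tau_mu)^{-1-na}\prod_{j\le m}(1+\tau_mu/\tau_j)^{a-1}$. This lies between $(1+u)^{-N}$ and $(1+u)^{a-1}$. For $s=0$ the integral is $1/a+O(1)$. For $s=1+\tau_me^{-w}$ it is
\[
\tau_m^a\Big[\int_{e^{-w}}^1u^{2a-1}(1-e^{-w}/u)^a\,du+O(1)\Big]=\tau_m^a\Big[\frac{1-e^{-2aw}}{2a}+O(1)\Big],
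\]
using $0\le1-(1-v)^a\le v$ on $[0,1]$. For $s\ge2$ the density of $M_-$ is at most $2^n\rho^{n-1}$ on $(0,1/s)$.

(iii) For the lower bound, restrict (\ref{K}) to $\rho\le1/(2b(1+s))$. For the upper bound use (\ref{laplace}), where $L_\pm\ge\log(1+\rho(1+s))$. The range $\rho(1+s)<\frac12$ contributes $O((1+s)^{-n})$, uniformly in $a$, and this is $O(K_{\pm b})$ by the lower bound. On the remaining range $a^ne^{-aL_\pm}\lesssim e^{-L_\pm/b}$ for $a\ge1/b$. Finally $K_0=n!\,(n-1)!\,(s+\sum_{j\le n}t_j)^{-n}$. \qed

\medskip
\emph{Proof of Lemma~\ref{weak}.} Let $g(y)=e^y(1+y)^{1-m}$. A Gamma$(j)$ variable $Y'$ with $0\le j\le m$ satisfies $P(Y'\ge y)\lesssim1/g(y)$. Taking the least $y$ with $g(y)\ge\lambda$ gives $P(g(Y')\ge\lambda)\lesssim1/\lambda$. On the unit cube $Y$ is Gamma$(m)$, and this proves the first bound.

For the second, specify which coordinates are at most $\frac12$ and hold them fixed. Let $J$ be the reciprocal of their product, and let $Y'$ be the sum of $-\log\tau_j$ over the other coordinates. Then $J_+\asymp J$ and $h_-\asymp g(Y')$. The integral over the other coordinates is thus $\lesssim J/(\lambda J)=1/\lambda$.

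For the third, $Y-m\log2$ is Gamma$(m)$ on $[\frac12,1]^m$, and its tail is $\asymp1/g(y)$. For the last, $Y'=\log J_+$ is Gamma$(m)$ on the unit cube, and $h_+\lesssim g(Y')/(1+Y')$. \qed

\medskip
\emph{Proof of Lemma~\ref{taub}.} This is a standard argument in $O$-regular variation; compare \citet[Chapter 2]{bgt}. On the side concerned, let $\pi_j$ be the mass of $\{2^jL\le|\xi|<2^{j+1}L,\ |\xi|\ge\xi_0\}$. Then
\[
\sum_{j\in\mathbb Z}2^{-jm}e^{-2^{-j}}\pi_j\lesssim L^m\Phi_\pm(L)\lesssim\sum_{j\in\mathbb Z}2^{-jm}e^{-2^{-j-1}}\pi_j .
\]
Put $\Lambda(L)=1$ on the positive side and $\Lambda(L)=L$ on the negative side. The series $\sum_j2^{-jm}e^{-2^{-j-1}}\Lambda(2^jL)/\Lambda(L)$ converges uniformly in $L$. So $L^m\Phi_\pm\lesssim\Lambda$ if and only if $\pi_0\lesssim\Lambda$, for large $L$. Given this, the terms with large $|j|$ sum to an arbitrarily small multiple of $\Lambda(L)$. Hence $L^m\Phi_\pm\gtrsim\Lambda$ if and only if $\{L/A\le|\xi|\le AL\}$ has mass $\gtrsim\Lambda(L)$ for some $A$. Together these conditions are equivalent to (\ref{tails}). The estimate for $-\Phi_-'$ follows on replacing $m$ by $m+1$. \qed

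\section*{Appendix 2: The integral (\ref{QN}) for large $N$}

Constants in this appendix do not depend on $n$. Dropping the common factor $n!$,
\[
k_\xi(s)=\int_0^\infty\big(\rho f_\xi(\rho)\big)^nG_\xi(\rho s)\,\frac{d\rho}\rho,\qquad k(s)=\int k_\xi(s)\,\pi(\xi)\,d\xi .
\]
We use two increasing parametrisations of $s\in(1,\infty)$, one for each sign of $\xi$:
\begin{align*}
\xi,\zeta<0:&\quad s(\zeta)=\frac1{1-e^\zeta},&H(\xi,\zeta)&=\log\frac{1-e^{-\zeta}}\xi-\frac\zeta\xi,\\
\xi,\zeta>0:&\quad s(\zeta)=\Big(\frac{e^\zeta}{1+\zeta}\Big)^n,&H(\xi,\zeta)&=-\frac{(1+\xi)\log(1+\xi)+\zeta-\log(1+\zeta)}\xi .
\end{align*}
Differentiation shows that $H(\cdot,\zeta)$ has a single critical point, a non-degenerate maximum at $\xi=\zeta$. The maximum value is
\[
\varphi(\zeta)=\log\frac{1-e^{-\zeta}}\zeta-1\quad(\zeta<0),\qquad\varphi(\zeta)=-\log(1+\zeta)-1\quad(\zeta>0).
\]
It satisfies $\varphi(0\pm)=-1$ and $\varphi'(\zeta)=\partial_2H(\zeta,\zeta)=-\pi_*(\zeta)<0$.

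\emph{Shapes near $\zeta$.} Uniformly for $(\xi,\zeta)$ near any non-zero point of the diagonal,
\begin{equation}\label{local}
k_\xi(s(\zeta))\sim b(\xi,\zeta)\,n^{-\nu(\xi)}e^{nH(\xi,\zeta)},\qquad\partial_\zeta\log k_\xi(s(\zeta))\sim n\,\partial_2H(\xi,\zeta).
\end{equation}
Here $b$ is continuous and positive, $\nu=1+a$ for $\xi<0$, and $\nu=\frac12$ for $\xi>0$.

For $\xi<0$, the substitution $w=\log(1+\xi\rho)$ gives
\begin{equation}\label{wint}
k_\xi(s(\zeta))=\int_\zeta^0e^{nH(\xi,w)}\Big(\frac{e^w-e^\zeta}{1-e^\zeta}\Big)^a\frac{dw}{e^{-w}-1}.
\end{equation}
Since $H(\xi,w)\le\varphi(w)$ and $\varphi$ is decreasing, for $\xi$ near $\zeta$ the exponent is greatest at the endpoint $w=\zeta$, where its slope is negative. Laplace's method at an endpoint, applied to (\ref{wint}) and to its $\zeta$-derivative, gives (\ref{local}).

For $\xi>0$, the function $\rho f_\xi(\rho)$ has a non-degenerate maximum $(1+\xi)^{-1-a}$ at $\rho=1$. Both $G_\xi(\rho s)$ and $-\xi s\,\partial_sG_\xi(\rho s)$ are at most $(\xi\rho s)^{-a}$, and are asymptotic to it near $\rho=1$. Laplace's method again gives (\ref{local}).

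\emph{Shapes away from $\zeta$.} For each $\epsilon>0$, locally uniformly in $\zeta\ne0$, there is a $c>0$ such that for large $n$
\begin{equation}\label{far}
k_\xi(s(\zeta))\lesssim(1+|\xi|)^{-2}e^{n(\varphi(\zeta)-c)}\qquad(\xi\in\mathbb R,\ |\xi-\zeta|\ge\epsilon).
\end{equation}

Suppose first that $\zeta<0$. On the range of integration, $\rho f_\xi(\rho)\le e^{\varphi(\zeta)-c}$. Indeed, it is at most $e^{-1}$ if $\xi\ge0$. If $\xi<0$, its logarithm is $\varphi(w)-[w/\xi-1-\log(w/\xi)]$ with $w\ge\zeta$. Apply this bound to $n-3$ of the factors. What remains is the kernel for $n=3$, which is $\lesssim(1+|\xi|)^{-2}$ by (\ref{laplace}) and Lemma~\ref{kernel}.

Now suppose that $\zeta>0$, and fix a large $A$. For $\xi\le1/A$ and $s\ge2$ we have $\rho f_\xi(\rho)\le\min(1,2\rho)$ on the range of integration, and $G_\xi(\rho s)\le(\rho s/A)^{-A}$. Also $\rho\le a$ if $\xi<0$. Hence $k_\xi(s)\lesssim(1+|\xi|)^{-2}s^{-A}$, which suffices when $A$ is large. For $\xi>1/A$, use $G_\xi(\rho s)\le(\xi\rho s)^{-a}$ and bound all but a fixed number $n_0>A+2$ of the factors by their maximum. The remaining integral is a beta integral, so
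\[
k_\xi(s(\zeta))\le e^{(n-n_0)H(\xi,\zeta)}a^{n_0}B\big(n_0-a,(n_0+1)a\big)\lesssim a^2e^{(n-n_0)H(\xi,\zeta)} .
\]
This proves (\ref{far}).

\emph{The main contribution.} Let $I(\zeta)=-\partial_1^2H(\zeta,\zeta)>0$. By (\ref{local}) and (\ref{far}), Laplace's method in the shape variable gives, locally uniformly in $\zeta\ne0$,
\begin{equation}\label{kasy}
k(s(\zeta))\sim\pi(\zeta)\,k_\zeta(s(\zeta))\int_{-\infty}^\infty e^{-nI(\zeta)v^2/2}\,dv .
\end{equation}
The variation of $n^{-\nu}$ is harmless: over a distance $u/\sqrt n$ it contributes a factor $\exp O(|u|\log n/\sqrt n)$.

Fix $\xi\ne0$ and put $\zeta=\xi+u/\sqrt n$. Then $n^{-1/2}k_\xi(s(\zeta))/k(s(\zeta))$ converges to $1/\pi(\xi)$ times a centred normal density in $u$. For $\zeta$ in a small fixed neighbourhood of $\xi$ it is dominated by a multiple of $e^{-cu^2}$. By the second relation in (\ref{local}), this neighbourhood contributes $(1+o(1))\,n\pi_*(\xi)/\pi(\xi)$ to $\int(-dk_\xi)/k$.

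\emph{The remainder.} By monotonicity, an interval $[s',s'']$ contributes at most $k_\xi(s')/k(s'')$. A compact range of $\zeta$ not containing $\xi$ can be divided into finitely many short intervals. By (\ref{far}), (\ref{kasy}) and the continuity of $\varphi$, each contributes an exponentially small amount. The four ends are handled as follows, with constants $c$ and $C$ depending on $\xi$.

\begin{itemize}
\item $\xi<0$ and $s$ large. Here $k_\xi(s)\le(C/s)^n$, while the shapes in $[1,2]$ give $k(s)\ge c^n/s$. Sum over dyadic intervals of $s$ beyond a large constant.
\item $\xi<0$ and $\zeta\to-\infty$. With $\delta=\min(a,1)$, (\ref{wint}) gives $k_\xi\le C^ne^{n(1-\delta)|\zeta|}$. The shapes in $[-8/\delta,-4/\delta]$, with $\zeta+1\le w\le\zeta+2$, give $k\ge c^ne^{n(1-\delta/2)|\zeta|}$ for large $n$. Sum over unit intervals of $|\zeta|$ beyond a large constant.
\item $\xi>0$ and $\zeta\to\infty$. Here $k_\xi(s)\le C^ns^{-a}$, while the shapes in $[2\xi,3\xi]$ give $k(s)\ge c^ns^{-a/2}$. Sum over dyadic intervals of $s$ beyond $e^{nA}$, with $A$ large.
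\item $\xi>0$ and $0<\zeta\le\epsilon$. This range contributes at most $k_\xi(0)/k(s(\epsilon))$. We have $k_\xi(0)\lesssim(1+\xi)^{-n(1+a)}$, and $(1+a)\log(1+\xi)>-\varphi(\epsilon)$ for small $\epsilon$.
\end{itemize}
In each case the total is exponentially small in $n$. Hence $\int(-dk_\xi)/k\sim n\pi_*(\xi)/\pi(\xi)$. \qed

\end{document}
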